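\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\snd}[3]{#1\xrightarrow{#3}#2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Reduce-scatter without Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  For a commutative operator, $p$ processors with one-ported
  send-receive communication can perform a reduce-scatter operation in
  $\ceil{\log_2 p}$ rounds, each sending, receiving and reducing $p-1$
  blocks. We remove the commutativity assumption on a fully connected
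  network. For every $p$ and every associative operator, we give an
  algorithm with at most $\ceil{\log_2(4p/3)}$ rounds in which each
  processor sends exactly $p-1$ blocks, and receives and reduces at
  most $p+O(p^{2/3})$. For every odd $p\geq3$ this number of rounds is
  optimal: no algorithm that relies on associativity alone attains the
  same volume in fewer rounds. For all sufficiently large $p$, two
  further rounds make the numbers of sent, received and reduced blocks
  all exactly $p-1$. The algorithms also give volume optimal allreduce
  for non-commutative operators.
\end{abstract}

\section{Introduction}

In the \emph{reduce-scatter} problem, processor $r$, $0\leq r<p$,
starts with a vector $V_r$ of $p$ equally large blocks, and processor
$j$ must obtain
\[
  W[j]=V_0[j]\oplus V_1[j]\oplus\cdots\oplus V_{p-1}[j]
\]
for an associative operator $\oplus$. In the \emph{allreduce} problem,
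every processor must obtain all of $W$. Unless $\oplus$ is commutative,
the operands have to stay in rank order. MPI requires this for
user-defined, non-commutative operators~\cite{MPI}, and parallel image
compositing is a standard application~\cite{Peterka,Yu}.

We use a fully connected network in which, in one round, a processor
can send one message and receive one message, possibly with different
partners~\cite{BarNoyKipnis,Bruck}. An algorithm is a schedule that
does not depend on the data or the operator. It may copy and transmit
blocks and combine them by $\oplus$, and it must be correct for all
associative operators. As in Bruck et al.~\cite{Bruck}, we measure the
number of rounds and the \emph{cost}, which is the sum over the rounds
of the number of blocks in a largest message. The number of blocks that
a processor receives is its \emph{load}. No processor sends or receives
more blocks than the cost. Each processor must send at least $p-1$
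blocks, and an algorithm is \emph{volume optimal} if none sends more.
Throughout,
\[
  q=\ceil{\log_2 p}\qquad\text{and}\qquad Q=Q(p)=\ceil{\log_2(4p/3)} .
\]
At least $q$ rounds are needed. We have $Q=q$ if $p\leq\frac34 2^q$, and
$Q=q+1$ otherwise.

Our starting point is Theorem~1 of Tr\"aff~\cite{Traff24}. It states
that, for commutative $\oplus$ and any $p$, reduce-scatter takes $q$
rounds with exactly $p-1$ blocks sent, received and reduced per
processor. The reduction phase of the allreduce algorithm of Kolmakov
and Zhang~\cite{Kolmakov} has the same bounds. Both algorithms combine
operands out of rank order.

The known algorithms that respect rank order lose either rounds or
volume. The butterfly is optimal in both when $p$ is a power of
two~\cite{Traff05}. Direct exchange is volume optimal and takes $p-1$
rounds~\cite{Iannello}. Radix-$k$~\cite{Peterka} interpolates between
the two along a factorization $p=\prod k_i$. It takes $\sum(k_i-1)$
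one-ported rounds, which is again $p-1$ for a prime. For arbitrary $p$,
the 3-2 elimination of Rabenseifner and Tr\"aff~\cite{Rabenseifner}
gives logarithmically many rounds, with communication and computation
terms up to $3/2$ times the optimum. Tr\"aff~\cite{Traff05} gives a
reduce-scatter algorithm with at most $q+1$ rounds and volume within a
constant factor of the optimum; see also~\cite{Bernaschi}. The 2-3 swap
method~\cite{Yu} handles any $p$, with several partners per stage.

We show the following for arbitrary associative operators.
\begin{itemize}
\item For every $p$, there is a volume optimal algorithm with at most
  $Q$ rounds. Its cost is at most $4p/3$, and at most $p+O(p^{2/3})$
  (Theorem~\ref{thm:main}). Thus the constant factor overhead
  disappears, and no extra round is needed if $p\leq\frac34 2^q$.
\item For all sufficiently large $p$, all three counts of~\cite{Traff24}
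  are attained exactly in at most $Q+2$ rounds
  (Theorem~\ref{thm:exact}).
\item For odd $p\geq3$, every volume optimal algorithm needs $Q$ rounds.
  For odd $p=(1-o(1))2^q$, every algorithm with $q$ rounds has cost at
  least $(3/2-o(1))p$ (Theorem~\ref{thm:lower}). In particular, the
  theorem of~\cite{Traff24} is false without commutativity.
\end{itemize}

Some ingredients are old. Absorbing surplus processors in groups of two
different sizes is the idea of~\cite{Rabenseifner,Yu}. Continuing on
independent subsets of the processors is as
in~\cite{Peterka,TraffHunold}, and we take the word \emph{lane} from the
latter. That odd $p$ can force an extra round is familiar from
gossiping by telephone~\cite{Knodel}, although the reason here is
different. The new ingredient is a way to form lanes of prescribed
sizes while every processor sends and receives in every round.

\section{The Algorithms}

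All our reduce-scatter algorithms are \emph{tree schedules}. A tree
schedule has, for each block index $j$, a spanning tree $T_j$ on the
processors, directed towards $j$, with edges labeled by rounds. It
satisfies three conditions.
\begin{enumerate}
\item[(T1)] The labels strictly increase along every directed path.
\item[(T2)] Every \emph{subtree}, that is, a processor with all its
  descendants, is an interval of ranks.
\item[(T3)] In each round, over all trees, a processor has edges to at
  most one processor and from at most one processor.
\end{enumerate}

\begin{algorithm}
  \caption{Execution of a tree schedule with $k$ rounds by processor
    $r$. The list $R[j]$ holds partial results for index $j$, sorted by
    the ranks that they cover.}
  \label{alg:execute}
  \begin{algorithmic}
    \Procedure{OrderedReduceScatter}{$V_r,W[r]$}
    \State $R[j]\gets(V_r[j])$ for $0\leq j<p$
    \For{$h=1,\ldots,k$}
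    \State $J\gets\{j : \text{the edge leaving $r$ in $T_j$ has label $h$}\}$
    \State Reduce $R[j]$ to a single block for each $j\in J$
    \State Send these blocks $\parallel$ receive the blocks of round $h$
    \State Insert each received block into the list for its index
    \EndFor
    \State Reduce $R[r]$ to $W[r]$
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:execute} executes such a schedule. By (T1) a list is
complete when it is reduced, and by (T2) its entries then cover
consecutive intervals, so the result is correct. Each processor sends
exactly $p-1$ blocks and applies $\oplus$ once per received block. The
receiver of a message in round $h$ can still reach at most $2^{k-h}$
processors, counting itself. Hence
\begin{equation}\label{eq:size}
  \text{a message in round $h$ of $k$ has at most $2^{k-h}$ blocks.}
\end{equation}

\subsection{Splitting the Processors into Lanes}

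A \emph{splitting} of a range of consecutive processors has a number of
\emph{classes} and, for each class, a spanning forest with labeled
edges. The forests satisfy (T1)--(T3), and every processor is the root
of exactly one tree over all the forests. We call the vertex sets of
the trees \emph{pieces} and their roots \emph{holders}. The holders of
class $\lambda$ form its \emph{lane}, and their number is the
\emph{size} $n_\lambda$ of the class. Splittings of adjacent ranges with
the same classes can be \emph{concatenated}, which adds the sizes.

A splitting of all $p$ processors is used as follows. Assign index $j$
to the class for which processor $j$ is a holder, and reduce each index
along the forest of its class. The $n_\lambda$ processors of lane
$\lambda$ then hold partial results for consecutive intervals, in rank
order, for exactly the $n_\lambda$ indices destined for that lane. This
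is a reduce-scatter problem on $n_\lambda$ processors. The lanes are
disjoint, and a union of consecutive pieces is an interval. Tree
schedules for the lanes therefore complete the splitting to a tree
schedule.

\begin{table}
  \centering
  \begin{tabular}{lll}
    \toprule
    Cell & Round 1 & Round 2\\
    \midrule
    Triple &
    $\snd{x}{y}{Y}$,\; $\snd{y}{z}{Z}$,\; $\snd{z}{x}{X}$ &
    $\snd{y}{x}{X}$,\; $\snd{z}{y}{Y}$,\; $\snd{x}{z}{Z}$\\
    Quadruple &
    $\snd{x}{y}{Y}$,\; $\snd{y}{x}{Z}$,\; $\snd{z}{x'}{Y}$,\; $\snd{x'}{z}{Z}$ &
    $\snd{y}{x}{X}$,\; $\snd{z}{x'}{X}$,\; $\snd{x}{z}{Z}$,\; $\snd{x'}{y}{Y}$\\
    \bottomrule
  \end{tabular}
  \caption{The two cells. Each edge is marked with its class.}
  \label{tab:cells}
\end{table}

Table~\ref{tab:cells} defines two splittings with classes $X,Y,Z$,
called \emph{cells}. In a \emph{triple}, the processors $x,y,z$ may be in
any rank order, and they hold the whole cell for $X,Y,Z$, respectively.
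In a \emph{quadruple}, one of the pairs $\{x,y\}$ and $\{z,x'\}$ has the
two lower ranks, and the order is otherwise arbitrary. Processors $y$
and $z$ hold the whole cell for $Y$ and $Z$. Class $X$ has size two: its
pieces are the pairs, held by $x$ and $x'$. Larger splittings are built
by doubling the number of classes.

\begin{lemma}\label{lem:double}
  Let adjacent ranges be given, each with a splitting that has $L$
  classes and $k$ rounds. For each range, fix a two-to-one map from a
  common set of $2L$ new classes onto its classes. Let every new class
  inherit the forests of its images. If every new class inherits an
  even number of pieces in total, then one more round gives a splitting
  of the union in which every new class has half that number of pieces.
  In this round each processor sends one class and receives one class.
\end{lemma}

\begin{proof}
  For each new class, pair its first piece with its second, its third
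  with its fourth, and so on. Join the two holders in each pair by an
  edge marked with the class. Every processor holds a piece for exactly
  two new classes, so these edges form a $2$-regular multigraph without
  loops. Orient each of its cycles, and label the edges with round
  $k+1$. Every processor has one outgoing and one incoming edge, and
  remains a root just for the class of the incoming edge. Each merged
  piece is the union of two adjacent intervals.
\end{proof}

Starting from one processor and applying the lemma $b$ times to two
equal copies gives the \emph{butterfly}, which splits $2^b$ processors
into $2^b$ classes of size one in $b$ rounds.

A splitting of \emph{level} $0$ is a concatenation of cells. A splitting
of level $i+1$ is a concatenation of splittings obtained by
Lemma~\ref{lem:double} from level $i$. By induction, a splitting of level
$i$ has $L=3\cdot2^i$ classes and $i+2$ rounds, and it is uniform in the
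following sense.
\begin{enumerate}
\item[(U)] In every round, each processor sends one message and receives
  one message, and all messages carry the same number of classes. These
  numbers are $2^i,2^i,2^{i-1},\ldots,1$, with sum $L-1$.
\end{enumerate}
Its cost is thus at most $(L-1)\max_\lambda n_\lambda$. In each of its
cells, each of $X,Y,Z$ stands for $L/3$ classes.

By repeatedly doubling two equal copies with equal maps, a triple gives
at every level a splitting $\sA$ with all sizes one. In the same way, a
quadruple gives a splitting $\sB$ in which any chosen third of the
classes is \emph{favored} with size two and the others have size one.
We use several copies of $\sB$ by \emph{dealing}. Suppose that integers
$0\leq e_\lambda\leq h$ have sum $hs$. List the classes with $e_\lambda$
consecutive copies of $\lambda$, and deal the list cyclically into $h$
sets. Every set gets $s$ different classes, and $\lambda$ lies in exactly
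$e_\lambda$ sets.

The next lemma is the core of the construction.

\begin{lemma}\label{lem:gadget}
  For $L=3\cdot2^i$ and every integer $0\leq d\leq L$, there is a
  splitting $\sG(d)$ of level $i$ on $4L-d$ processors with $d$ classes
  of size three and $L-d$ classes of size four.
\end{lemma}

\begin{proof}
  For $i=0$, concatenate $d$ triples and $3-d$ quadruples that favor
  different classes.

  For the step from $i$ to $i+1$, put $w=2^i$. Given $0\leq d'\leq6w$,
  we construct $\sG(d')$ by applying Lemma~\ref{lem:double} to the
  splittings of level $i$ listed below. In each row, the first of them
  is $\sG(d)$ for some $0\leq d\leq3w$. From it, $2d$ \emph{short} new
  classes inherit three pieces and $6w-2d$ \emph{long} ones inherit
  four. The table also prescribes the number $e$ of copies of $\sB$ that
  favor a new class.
  \begin{center}
    \begin{tabular}{llll}
      \toprule
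      Range & Splittings & Short classes & Long classes\\
      \midrule
      $0\leq d'\leq2w$ & $\sG(d'),\sB,\sB,\sB$ &
        $d'$ with $e=0$ & all with $e=1$\\
      & & $d'$ with $e=2$ & \\
      \addlinespace
      $2w<d'\leq4w$ & $\sG(d'-w),\sA,\sB,\sB$ &
        $d'$ with $e=0$ & all with $e=1$\\
      & & $d'-2w$ with $e=2$ & \\
      \addlinespace
      $4w<d'\leq6w$ & $\sG(d'-4w),\sB,\sB$ &
        all with $e=1$ & $8w-d'$ with $e=0$\\
      & & & $6w-d'$ with $e=2$\\
      \bottomrule
    \end{tabular}
  \end{center}
  The values $e$ sum to $6w$, $4w$ and $4w$ in the three rows, which is
  $2w$ per copy of $\sB$. Dealing gives each copy $2w$ different new
  classes. We map these two-to-one onto its $w$ favored classes, and the
  other $4w$ onto its other $2w$ classes. The maps for $\sG(d)$ and $\sA$
  are arbitrary.

  In the first two rows, a short class inherits $6+e$ pieces and a long
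  class eight. In the third row, a short class inherits six pieces and a
  long class $6+e$. In every row exactly $d'$ classes inherit six pieces;
  in the third this is because $2(d'-4w)+(8w-d')=d'$. All other classes
  inherit eight, and Lemma~\ref{lem:double} gives $\sG(d')$.
\end{proof}

\begin{lemma}\label{lem:sizes}
  Let $L=3\cdot2^i$, and let $n_1,\ldots,n_L$ be integers with average
  $\bar n\geq20$ and $\frac34\bar n+2\leq n_\lambda\leq\frac54\bar n$.
  Then there is a splitting of level $i$ with these sizes.
\end{lemma}

\begin{proof}
  Put $g=\ceil{3\bar n/4}+1$ and $h=\floor{3(\bar n-g)}$. Then
  $g<\frac34\bar n+2$ and $h\leq g-3$. Also
  $g+h>3\bar n-2g-1>\frac32\bar n-5\geq\frac54\bar n$. Hence
  $1\leq n_\lambda-g\leq h$, and these differences sum to $hL/3+s$ with
  $0\leq s<L/3$. Subtract one from $s$ of the differences, and call the
  resulting $L$ numbers $e_\lambda$. Concatenate $\sG(L-s)$, with size four
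  for these $s$ classes, $h$ copies of $\sB$ dealt according to the
  $e_\lambda$, and $g-3-h$ copies of $\sA$. Class $\lambda$ gets size
  $n_\lambda$.
\end{proof}

\subsection{An Order-preserving Reduce-scatter Algorithm}

We first attain $Q$ rounds, and then lower the cost.

\begin{lemma}\label{lem:basic}
  For every $p$, there is a tree schedule with at most $Q(p)$ rounds and
  cost at most $4p/3$.
\end{lemma}

\begin{table}
  \centering
  \begin{tabular}{llll}
    \toprule
    Tree & Round 1 & Round 2 & Round 3\\
    \midrule
    $T_0$ & $1\to0$,\; $4\to3$ & $3\to0$ & $2\to0$\\
    $T_1$ & $0\to1$,\; $3\to2$ & $2\to1$ & $4\to1$\\
    $T_2$ & $1\to0$,\; $3\to2$ & $4\to2$ & $0\to2$\\
    $T_3$ & $0\to1$,\; $4\to3$ & $2\to1$ & $1\to3$\\
    $T_4$ & $1\to0$,\; $2\to4$ & $0\to4$ & $3\to4$\\
    \bottomrule
  \end{tabular}
  \caption{A tree schedule for $p=5$ with cost $3+2+1$ and loads $5,5,4,3,3$.}
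  \label{tab:five}
\end{table}

\begin{proof}
  Use the butterfly for $p=1,2,4$, a triple for $p=3$, and
  Table~\ref{tab:five} for $p=5$. For $p=6$, two triples give three
  lanes of size two, for three rounds and cost $5$ in all. Now let
  $p\geq7$ and $k=Q(p)\geq4$, so that $3\cdot2^{k-3}<p\leq3\cdot2^{k-2}$.
  Put $L=3\cdot2^{k-4}$.

  If $p\geq3L$, use $\sG(4L-p)$ of level $k-4$, which takes $k-2$ rounds.
  Every lane finishes in two more rounds, as a triple or a butterfly.
  The cost is at most $4(L-1)+3<4p/3$.

  If $p<3L$, concatenate $p\bmod3$ quadruples that favor different
  classes with triples on the other processors. After two rounds there
  are three lanes of size at most $\ceil{p/3}\leq L$. By induction they
  finish in $Q(L)=k-2$ rounds. By~\eqref{eq:size}, the cost is at most
  \[
    2\ceil{p/3}+2^{k-2}-1\leq\tfrac23(p+2)+\tfrac23(p-1)-1<\tfrac43p .
    \qedhere
  \]
\end{proof}

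To bring the cost close to $p$, we use many lanes of almost equal size.
Most of them may then be too large for Lemma~\ref{lem:basic} to finish
in time. We give them sizes for which the factor $4/3$ can be avoided.

\begin{lemma}\label{lem:even}
  Let $M=2^a$ with $a\geq1$, and let $c$ be an integer with
  $M/2<c\leq M$. There is a tree schedule for $cM$ processors with $2a$
  rounds.
\end{lemma}

\begin{proof}
  Use $c$ classes and $c$ groups of $M$ consecutive processors. In group
  $g$, let each of the $M-c$ classes $g,\ldots,g+M-c-1\pmod c$ form a
  bundle by itself, and bundle the other $2c-M$ classes in pairs. This
  makes $M/2$ bundles. Each half of the group runs a butterfly on the
  bundles in $a-1$ rounds, after which every bundle has one holder in
  each half. In round $a$, the two holders of a paired bundle exchange,
  so that each holds the whole group for one of the two classes. Every
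  class is unpaired in $M-c$ groups, and so has size $c+(M-c)=M$. The
  lanes finish as butterflies in $a$ rounds.
\end{proof}

\begin{theorem}\label{thm:main}
  For every $p$ and every associative operator, reduce-scatter can be
  done in at most $\ceil{\log_2(4p/3)}$ rounds with every processor
  sending exactly $p-1$ blocks, and with $p(p-1)$ applications of
  $\oplus$ in total. The cost is at most $\min\{4p/3,\;p+O(p^{2/3})\}$.
  The same bound holds for the number of blocks received, and of
  applications of $\oplus$, at each processor.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:basic}, it suffices to find a tree schedule with at
  most $Q$ rounds and cost $p+O(p^{2/3})$ for large $p$. Put
  \[
    t=Q-2,\quad a=\floor{t/3},\quad M=2^a,\quad N=M^2,\quad
    L=3\cdot2^{t-2a},\quad \bar n=p/L .
  \]
  Then $3M\leq L\leq12M$ and $N/2<\bar n\leq N$. Both $N$ and $ML$ are
  $\Theta(p^{2/3})$. A splitting of level $t-2a$ leaves $2a$ of the $Q$
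  rounds for the lanes.

  \emph{Case 1: $\bar n\leq\frac34N$.} By Lemma~\ref{lem:sizes}, split
  into $L$ lanes of sizes $\floor{\bar n}$ and $\ceil{\bar n}$. These
  are at most $\frac34N$, so the lanes finish in $2a$ rounds by
  Lemma~\ref{lem:basic}.

  \emph{Case 2: $\frac34N<\bar n\leq N-2M$.} Choose $n_1\equiv p\pmod M$
  with $\frac34N-M<n_1\leq\frac34N$. Divide $p-n_1$ as evenly as
  possible into multiples $n_2,\ldots,n_L$ of $M$. Their average exceeds
  $\bar n$ by $(\bar n-n_1)/(L-1)\leq M$, so each lies in
  $[\bar n-M,\bar n+2M]\subseteq(N/2,N]$. Since also
  $n_1>\frac34\bar n+M/2$, Lemma~\ref{lem:sizes} applies for large $p$.
  Lane $1$ finishes in $2a$ rounds by Lemma~\ref{lem:basic}, and the
  other lanes do so by Lemma~\ref{lem:even}.

  \emph{Case 3: $\bar n>N-2M$.} Here $d=LN-p<2ML\leq LN/4$. Use instead
  $\sG(d)$ of level $t-2$, which has $LN/4$ classes and $t$ rounds.
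  Finish its lanes in two rounds as triples and butterflies.

  In every case, the number of classes times the largest size is at most
  $p+2ML$. By (U), this bounds the cost of the splitting.
  By~\eqref{eq:size}, the remaining rounds cost less than $N$.
\end{proof}

\paragraph{Example:} For the prime $p=23$, Lemma~\ref{lem:basic} uses
$\sG(1)$ of level $1$. The first eleven processors form one triple and
two quadruples, from which the six classes inherit $4,4,4,4,3,3$ pieces.
Three more quadruples contribute $4,4,4,4,5,3$ pieces. The third round
halves the totals, leaving five lanes of size four and one of size
three. The schedule has five rounds and cost at most $8+8+4+2+1=23$.
Direct exchange has cost $22$ and takes $22$ rounds.

\begin{corollary}\label{cor:time}
  Suppose that a message of $n$ elements takes time $\alpha+\beta n$,
  and that combining two vectors of $n$ elements takes time $\gamma n$.
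  For any associative operator, reduce-scatter on $m$ elements in $p$
  equal blocks takes time at most
  \[
    \alpha\ceil{\log_2(4p/3)}+(\beta+\gamma)\,m\,\bigl(1+O(p^{-1/3})\bigr) .
  \]
\end{corollary}

\begin{proof}
  Let the cells run their two rounds independently of each other, and
  let $b$ bound the number of blocks in their messages. A quadruple
  combines at most $b$ blocks per processor after each round. A triple
  combines at most $2b$ after the second round. Either is done in time
  $2\alpha+2b(\beta+\gamma)m/p$. In the other rounds of the splitting,
  blocks can be combined on arrival. If the lanes take $k$ rounds, then
  by~\eqref{eq:size} a processor needs at most $h2^{k-h}$ applications
  of $\oplus$ before the $h$th of them, and $k$ at the end. The sum is
  $O(N)$.
\end{proof}

\subsection{Exact Balancing}

The average load in a tree schedule is $p-1$. We now make every load
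equal to the average. Call the number of blocks that a processor
receives minus the number that it sends its \emph{surplus}. The first
step is to let the surpluses of different lanes nearly cancel.

\begin{lemma}\label{lem:fair}
  The schedules of Lemmas~\ref{lem:basic} and~\ref{lem:even} can be
  chosen at random so that every processor has expected surplus zero.
\end{lemma}

\begin{proof}
  Make the following choices uniformly and independently: the assignment
  of roles in each cell among the permitted orders, the orientation of
  each cycle in Lemma~\ref{lem:double}, which holder keeps which class
  in round $a$ of Lemma~\ref{lem:even}, and whether to use
  Table~\ref{tab:five} or its mirror image. In a splitting, none of these
  choices changes a piece or the size of a class.

  In a cell, each processor takes each role with equal probability, and
  the surpluses of the roles sum to zero. In a doubling round or an
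  exchange, a processor sends one of its two classes and receives the
  other, each way with probability $1/2$. The loads $5,5,4,3,3$ and their
  mirror image average to $4$ everywhere. So each step contributes zero
  in expectation, conditional on the earlier choices.
\end{proof}

The second step moves load between nearby processors, in two extra
rounds placed before all others. Let $u$ be a leaf of $T_j$ with parent
$v$, and let $w\neq u$. Suppose that some $u'\in\{u-1,u+1\}$ either
equals $w$ or is, once $u$ is removed, a leaf with parent $w$. A
\emph{move} makes $u$ a child of $w$ by an edge in an extra round. It
transfers one unit of load from $v$ to $w$, written $v\Rightarrow w$.

A move preserves (T2). A subtree that gains $u$ contains $w$, and hence
$u'$. A subtree that loses $u$ does not contain $w$, so it either equals
$\{u,u'\}$ or misses $u'$. In both cases $u$ is one of its ends. The move
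preserves (T1) as long as $w$ does not send index $j$ in an extra round.

\begin{theorem}\label{thm:exact}
  For all sufficiently large $p$ and every associative operator,
  reduce-scatter can be done in at most $\ceil{\log_2(4p/3)}+2$ rounds
  with every processor sending exactly $p-1$ blocks, receiving exactly
  $p-1$ blocks, and applying $\oplus$ exactly $p-1$ times. The cost is
  $p+O(p^{5/6}\log^{3/2}p)$.
\end{theorem}

\begin{table}
  \centering
  \begin{tabular}{lll}
    \toprule
    Triple $x,y,z$ & Inner quadruple $x,y,z,x'$ & First quadruple $y,x,z,x'$\\
    \midrule
    $\snd{y}{x}{Z}$:\quad $z\Rightarrow x$ &
    $\snd{y}{x'}{X}$:\quad $x\Rightarrow x'$ &
    $\snd{z}{x}{X}$:\quad $x'\Rightarrow x$\\
    $\snd{z}{y}{X}$:\quad $x\Rightarrow y$ &
    $\snd{z}{x}{X}$:\quad $x'\Rightarrow x$ &
    $\snd{z}{y}{Y}$:\quad $x'\Rightarrow y$\\
    $\snd{x}{\ell}{Y}$:\quad $y\Rightarrow\ell$ &
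    $\snd{y}{z}{X}$:\quad $x\Rightarrow z$ &
    $\snd{y}{z}{Z}$:\quad $x\Rightarrow z$\\
    $\snd{z}{r}{Y}$:\quad $y\Rightarrow r$ &
    $\snd{z}{y}{X}$:\quad $x'\Rightarrow y$ &
    $\snd{x}{z}{Y}$:\quad $y\Rightarrow z$\\
    & $\snd{x}{\ell}{Y}$:\quad $y\Rightarrow\ell$ &
    $\snd{x'}{r}{Z}$:\quad $z\Rightarrow r$\\
    & $\snd{x'}{r}{Z}$:\quad $z\Rightarrow r$ & \\
    \bottomrule
  \end{tabular}
  \caption{The moves. Each entry gives the new edge, the set from which
    the index is taken, and the transfer of load. The headings give the
    rank order; $\ell$ and $r$ are the processors just before and just
    after the cell.}
  \label{tab:moves}
\end{table}

\begin{proof}
  Take the splitting from the proof of Theorem~\ref{thm:main}, with the
  roles in the cells ordered as in Table~\ref{tab:moves}. Treat the last
  cell, whether a triple or a quadruple, as the mirror image of a first
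  cell. All sizes are at least $3/4$ of their average, so in every cell
  each of $X,Y,Z$ contains at least $p/4$ indices.

  \emph{The imbalance is small.} Let $F(v)$ be the total surplus of
  processors $0,\ldots,v$. It is the net number of blocks that cross the
  cut between $v$ and $v+1$ towards the lower ranks. In all our
  constructions, the edges of one class or index in one round span
  disjoint intervals. So each class or index crosses a given cut at most
  once per round.

  By (U), equally many classes cross the cut in the two directions in
  each round of the splitting. The round therefore contributes at most
  $\sum_\lambda|n_\lambda-n^*|$ to $|F(v)|$, for any number $n^*$. With
  $n^*=\bar n$ in Cases~1 and~2, and $n^*=4$ in Case~3, this is at most
  $N+2ML$. The whole splitting contributes $O(p^{2/3}\log p)$.

  In Case~3, the lanes contribute no surplus. In Cases~1 and~2, choose
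  their schedules independently by Lemma~\ref{lem:fair}. Their $L$
  contributions to $F(v)$ are independent, have mean zero, and have
  absolute value at most $B=2aN$. By Hoeffding's
  inequality~\cite{Hoeffding}, the sum of such variables has absolute
  value at least $s$ with probability at most $2\exp(-s^2/(2LB^2))$. For
  $s=B\sqrt{2L\ln(2p)}$ this is $1/p$. As there are $p-1$ cuts, we can fix
  the lane schedules so that
  \[
    |F(v)|\leq\Phi=O(p^{5/6}\log^{3/2}p)\qquad\text{for all $v$.}
  \]

  \emph{Load can be moved locally.} In the first extra round, the last
  processor of each cell exchanges with the first of the next cell, and
  the two middle processors of each quadruple exchange. In the second,
  each triple has the edges $z\to y$ and $y\to x$, and in each quadruple
  the first processor exchanges with the third and the second with the
  fourth. These rounds satisfy (T3) and contain all edges of
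  Table~\ref{tab:moves}. Comparison with Table~\ref{tab:cells} shows that
  each entry is a move.

  Call a processor a \emph{port} of its cell if it is adjacent to another
  cell. Table~\ref{tab:moves} shows that a unit of load can be moved
  \begin{enumerate}
  \item[(i)] from any processor to a port of some neighboring cell,
  \item[(ii)] from any port to the facing port of each neighboring cell,
    and
  \item[(iii)] from the upper port of a cell (the lower port for the last
    cell) to each processor of that cell.
  \end{enumerate}
  Use (i), then (ii) repeatedly to enter the target cell from the proper
  side, and then (iii). This takes one unit from $v$ to $v+1$, or from
  $v+1$ to $v$, by $O(1)$ moves within distance $O(1)$ of $v$.

  \emph{Balancing.} For each $v<p-1$, transfer $F(v)$ units from $v$ to
  $v+1$, in the opposite direction if $F(v)<0$. The surplus of $v$ was
  $F(v)-F(v-1)$, where $F(-1)=F(p-1)=0$, and it becomes zero. Each cell
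  has to perform $O(\Phi)$ moves. Choose their indices one at a time, so
  that moves in cells at most two apart use different indices. Each
  choice has at least $p/4$ candidates, of which $O(\Phi)=o(p)$ are
  excluded, so this succeeds for large $p$.

  Each move then finds the edges of its tree that touch its own cell
  unchanged, and its new parent is not itself moved in that tree. Hence
  (T1)--(T3) are preserved, and all loads are $p-1$. The old messages can
  only shrink, and the new ones have $O(\Phi)$ blocks.
\end{proof}

\subsection{The Price of Non-commutativity}

Both lower bounds come from the fact that an odd number of ranks cannot
be matched in adjacent pairs.

\begin{theorem}\label{thm:lower}
  Let $p\geq3$ be odd, and consider a reduce-scatter algorithm with $k$
  rounds that is correct for all associative operators.
  \begin{enumerate}
  \item[(a)] Some processor sends at least $(p-1)+(p-3\cdot2^{k-2})$
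    blocks. In particular, a volume optimal algorithm has
    $k\geq\ceil{\log_2(4p/3)}$.
  \item[(b)] If $k=q$ and $p=2^q-d$, then the cost is at least
    $\frac32\,2^q-5\sqrt{d\,2^q}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $\oplus$ be concatenation, and let the input blocks be distinct
  letters. Tracing back how $W[j]$ was produced gives an expression in
  which $V_0[j],\ldots,V_{p-1}[j]$ occur once each and in order. Every
  subexpression thus covers an interval of ranks. The trace also tells
  where the subexpression containing $V_u[j]$ is after each round.

  Complete the messages of round $h$ to a permutation $\pi_h$ of the
  processors. A \emph{route} from $u$ is a word in
  $\{\mathrm{stay},\mathrm{send}\}^k$, where ``send'' in round $h$ leads
  from $v$ to $\pi_h(v)$. The blocks $V_u[0],\ldots,V_u[p-1]$ follow $p$
  routes with different ends, which we call the \emph{used} routes from
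  $u$. In particular $k\geq2$.

  (a) We may assume $p>3\cdot2^{k-2}$. Only $2^{k-1}<p$ routes begin with
  ``stay'', so every processor sends to another one in round $1$. If
  $|\pi_1(u)-u|=1$ for all $u$, then $\pi_1$ would be a bijection between
  the even and the odd ranks, which is impossible. So let $v=\pi_1(u)$
  with $|u-v|\geq2$.

  At least $p-3\cdot2^{k-2}$ used routes from $u$ begin with ``send,
  send''. On such a route to $j$, processor $v$ sends in round $2$ a
  subexpression that contains $V_u[j]$. It covers an interval contained in
  $\{u,v\}$, so it is $V_u[j]$ alone. In addition to these blocks, $v$
  sends a block containing $V_v[j]$ for each $j\neq v$.

  (b) Exactly $d\geq1$ routes from each processor are unused. So round $1$
  has a message of at least $2^{q-1}-d$ blocks. Put
  $K=\floor{\frac12\log_2(2^q/d)}$ and let $1\leq h\leq K$. Then
  $d<2^{q-h}$.

  Two different prefixes of length $h$ from $u$ cannot end at the same
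  processor. Otherwise each of the $2^{q-h}$ suffixes would give two
  routes with the same end, at least one of them unused. Let $S(v)$ be the
  set of processors with a prefix of length $h$ that ends at $v$. Each
  prefix acts as a permutation, so $|S(v)|=2^h$, and each $u$ lies in
  $2^h$ of these sets. Since $p$ is odd,
  \[
    \sum_v\sum_{u\in S(v)}(-1)^u=2^h\sum_{u=0}^{p-1}(-1)^u\neq0 .
  \]
  An interval of even length contributes zero, so some $S(v)$ is not an
  interval.

  Fix this $v$, and consider the $2^{q-h-1}$ suffixes that begin with
  ``send''. Each extends the $2^h$ prefixes that end at $v$. For all but at
  most $2^hd$ of the suffixes, all these extensions are used. Such
  suffixes lead to different processors $j$. For each such $j$, the
  message of $v$ in round $h+1$ carries all $V_u[j]$ with $u\in S(v)$, in
  subexpressions that cover intervals contained in $S(v)$. This takes at
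  least two blocks. The message therefore has at least
  $2^{q-h}-2^{h+1}d$ blocks, and the cost is at least
  \[
    2^{q-1}-d+\sum_{h=1}^{K}\bigl(2^{q-h}-2^{h+1}d\bigr)
    \;\geq\;\tfrac32\,2^q-2^{q-K}-2^{K+2}d .
  \]
  With $y=2^K\sqrt{d/2^q}\in(\frac12,1]$, the two subtracted terms sum to
  $(1/y+4y)\sqrt{d\,2^q}\leq5\sqrt{d\,2^q}$.
\end{proof}

The processors chosen in the proof depend only on who sends to whom.
The bounds therefore also hold when the elements of a block may travel
separately: apply the proof to each element position and add.

For $p=2^q-1$, the cost with $q$ rounds is at least
$\frac32p-O(\sqrt p)$, whereas a commutative operator allows $p-1$. By
Theorem~\ref{thm:main}, one more round brings it down to $p+O(p^{2/3})$.

\subsection{An Order-preserving Allreduce Algorithm}

An allgather operation applies no operator. The algorithm of Bruck et
al.~\cite{Bruck} performs it for any $p$ in $q$ rounds and with cost
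$p-1$, each processor sending and receiving $p-1$ blocks. Running it after
our schedules extends Theorem~2 of~\cite{Traff24} as follows.

\begin{corollary}\label{cor:allreduce}
  For every $p$ and every associative operator, allreduce can be done in
  at most $Q+q\leq2q+1$ rounds with every processor sending exactly
  $2(p-1)$ blocks. In the model of Corollary~\ref{cor:time}, the time is
  at most $\alpha(Q+q)+(2\beta+\gamma)m(1+O(p^{-1/3}))$. For all
  sufficiently large $p$, two more rounds suffice for every processor to
  send and receive exactly $2(p-1)$ blocks and to apply $\oplus$ exactly
  $p-1$ times.
\end{corollary}

The corresponding worst-case term in~\cite{Rabenseifner} is
$(3\beta+\frac32\gamma)m$.

\section{Remarks on an MPI Implementation}

A schedule depends only on $p$ and can be stored with the communicator.
This includes the random choices for Theorem~\ref{thm:exact}, which are
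made once. Each round is one call of \textsf{MPI\_Sendrecv}, and the order
of the operands follows from the ranks of the senders. The schedules thus
implement \textsf{MPI\_Reduce\_scatter\_block} and \textsf{MPI\_Allreduce}
for non-commutative operators.

Some conveniences of earlier algorithms are lost. The communication graph
is not circulant, and the indices in a message need not be consecutive, so
packing or derived datatypes are needed. Corollary~\ref{cor:time} does not
charge for this. All blocks are reduced in rank order but, unlike
in~\cite{Rabenseifner}, different blocks may be bracketed differently. We
have not implemented the algorithms. For moderate $p$, the candidate is the
explicit schedule of Lemma~\ref{lem:basic}, since the refinements are
asymptotic.

\section{Summary}

Without commutativity, volume optimal reduce-scatter takes at most
$\ceil{\log_2(4p/3)}$ rounds for every $p$, and exactly that many for
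every odd $p\geq3$. The same number of rounds allows asymptotically
optimal cost. For sufficiently large $p$, two more rounds recover the
exact counts of the commutative algorithm.

Two questions remain open. We do not know whether those two rounds can be
saved. And for even $p$ with $\frac34 2^q<p<2^q$, the optimal number of
rounds is $q$ or $q+1$. Lemma~\ref{lem:even} shows that it is sometimes
$q$, but we have not characterized these $p$.

\end{document}
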